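\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Td}{Td}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dH}{\mathbb{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\fn}{\mathfrak{n}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
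\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\title{On the optimal accuracy of discrete-time port-Hamiltonian approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tustin rule with step size $h$ turns a linear scattering passive system into a discrete-time port-Hamiltonian (pH) system, with an error of order $h^2$. We determine the asymptotics of the smallest error on a fixed frequency band among all discrete-time pH systems with the same ports. For a nonconstant rational transfer function whose constant unitary part has been removed, the answer is governed by the Kalman--Yakubovich--Popov pencil. If the pencil is singular, the optimal error has exact order $h^2$. If it is regular of index $\nu$, the optimal error is $\exp(-(c+o(1))h^{-2/\nu})$ for $\nu\geq3$ and $\exp(-(c+o(1))h^{-1}\log(1/h))$ for $\nu=1$, with explicit constants $c$. In the regular case every finite order is attained with a bounded number of states. In the singular case every passive scheme, linear or not, that samples inputs and outputs by the same fixed local linear rule with $r$ values per step has order at most $2r$, and this bound is sharp.
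\end{abstract}

\section{Introduction}
Consider a regular linear continuous-time descriptor system
\begin{equation}\label{cont}
E\dot x=Ax+Bu,\quad y=Cx+Du,
\end{equation}
with $m$ inputs, $m$ outputs and coefficients in $\K\in\{\dR,\dC\}$, whose transfer function $S(s)=C(sE-A)^{-1}B+D$ is bounded real. After an external Cayley transformation, this setting also covers impedance passive systems, and in particular port-Hamiltonian (pH) descriptor systems. For simulation or digital control, \eqref{cont} is replaced by a system
\begin{equation}\label{discr}
x_{k+1}=\mathbf Ax_k+\mathbf Bu_k,\quad y_k=\mathbf Cx_k+\mathbf Du_k
\end{equation}
on a time grid with step size $h$. This system should be accurate, and it should be passive, so that it can be interconnected with other passive models without loss of stability.

Most known passive discretizations come from a particular integration method. In \cite{KotL19,MehM19}, discrete-time pH systems are obtained by collocation. With $r$ Gauss nodes the method has order $2r$, and each port is replaced by $r$ ports. Discrete gradients are used in \cite{CelH17,KarS26}, and splitting methods in \cite{MoeMBSG26}. If the ports are to be kept, the standard choice is the second order Tustin rule, on which wave digital filters are also based \cite{Fet86}. Additional states can improve the fit of the frequency response, see e.g.\ \cite{Smi10}, but an improved fit need not be passive.

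In \cite{CheGHM23}, Cherifi, Gernandt, Hinsen and Mehrmann define discrete-time pH systems without reference to any integration method: the system matrix of \eqref{discr} has to be a contraction in a weighted norm. They connect this class to continuous time through the Tustin rule. Their definition makes it possible to ask a question about all discretizations at once. How well can a given continuous-time system be approximated within this class, and when is the Tustin rule already optimal?

Two kinds of lower bounds are related to this question. Dahlquist \cite{Dah63} showed that A-stable linear multistep methods have order at most two. Wanner, Hairer and N\o rsett \cite{WanHN78} proved the Daniel--Moore conjecture, which gives the bound $2r$ for A-stable methods with $r$ implicit stages. These results concern fixed formulas that must work for every stable equation. They do not restrict a scheme designed for one given system. Secondly, sum rules for Herglotz functions limit the passive approximation of targets such as a negative permittivity on a frequency band \cite{BerLG11,GusS10}. For a pure integrator, the bound $h^2$ below is of this type. Sum rules often fail to apply in the presence of losses, and \cite{IvaGJLNNT19} treats such problems by numerical optimization. To our knowledge, optimal rates for passive discretization have not been determined before.

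In this paper we determine them for every rational bounded real $S$. Let $\err(h)$ be the infimum of the error on the band $|\omega|\leq\Omega$ over all discrete-time pH systems with $m$ ports and any number of states. Suppose that $S$ is not constant and that its constant unitary part has been removed. If the even pencil associated with the Kalman--Yakubovich--Popov (KYP) inequality is singular, then $\err(h)$ has exact order $h^2$, so the Tustin rule is optimal up to a constant factor. If the pencil is regular, then its index $\nu$ is odd, and as $h\to0$
\[
\log\frac1{\err(h)}\sim\frac\pi\Omega\left(\frac{6\,\delta\,\nu!!\,(\nu-2)!!}{h^2}\right)^{1/\nu}\quad(\nu\geq3),\qquad
\log\frac1{\err(h)}\sim\frac{\pi d}{\Omega h}\log\frac1h\quad(\nu=1).
\]
Here $\delta$ is an explicit measure of the damping at high frequencies, and $d$ is the order of decay of $S-S(\infty)$. In the time domain, we show that systems with a regular pencil have pH discretizations of every order with one sample per step. For a singular pencil we prove a sharp barrier $2r$ of Daniel--Moore type, where $r$ is the number of values per step of a fixed sampling rule that is used for both inputs and outputs. The scheme itself may be nonlinear, time-varying and adapted to the system.

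Section~\ref{sec:prelim} introduces the approximation problem and the KYP pencil. The optimal rates are derived in Section~\ref{sec:band}, and the time domain results in Section~\ref{sec:time}. The appendix contains the proofs of four auxiliary lemmas.

\section{Notation and preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\re Y=\frac12(Y+Y^H)$ for the Hermitian part of a matrix, $\dH$ for the open upper half-plane, and $\nu!!=1\cdot3\cdots\nu$ for odd $\nu$. The step size $h>0$ is always sufficiently small. In estimates, $c$ and $C$ are positive constants that do not depend on $h$ or on the approximating system.

\subsection{The approximation problem}
A rational function $S$ is \emph{bounded real} if it is analytic with $\|S(s)\|\leq1$ for $\re s>0$. It then has no poles on the imaginary axis or at infinity. A rational function $\Tc$ satisfies (d-BR) if it is analytic with $\|\Tc(z)\|\leq1$ for $|z|>1$. Following \cite{CheGHM23}, the system \eqref{discr} is a \emph{discrete-time scattering pH system}, or (d-spH), if
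\[
\left\|\begin{bmatrix}X^{1/2}\mathbf AX^{-1/2}&X^{1/2}\mathbf B\\ \mathbf CX^{-1/2}&\mathbf D\end{bmatrix}\right\|\leq1\quad\text{for some }X=X^H>0.
\]
The transfer functions of these systems are exactly the rational functions that satisfy (d-BR), see \cite[Sections 3 and 4]{CheGHM23}.

\begin{definition}\label{def:err}
Let $S$ be an $m\times m$ rational bounded real function and fix $\Omega>0$. The \emph{optimal error} is
\[
\err(h):=\inf_{\Tc}\ \max_{|\omega|\leq\Omega}\|\Tc(e^{i\omega h})-S(i\omega)\|,
\]
where $\Tc$ runs through the transfer functions of all (d-spH) systems with $m$ inputs and outputs.
\end{definition}

If $S$ is real, then passing to $\frac12(\Tc(z)+\overline{\Tc(\bar z)})$ does not increase the error. Hence real and complex approximants give the same $\err(h)$. We write
\[
S(s)=S_0+S_1s^{-1}+S_2s^{-2}+\cdots,\qquad M:=-\re(S_0^HS_1),
\]
and denote by $d$ the smallest $j\geq1$ with $S_j\neq0$.

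\begin{assumption}\label{ass}
The function $S$ is rational, bounded real and not constant, and $\|S(1)\|<1$.
\end{assumption}

A constant $S$ has $\err(h)=0$. By the first part of the next lemma, the condition $\|S(1)\|<1$ is only a normalization.

\begin{lemma}\label{lem:static}
\begin{itemize}
\item[\rm(a)] Every rational bounded real function has the form $S=U_1\diag(I,\widetilde S)U_2$, with constant unitary $U_1,U_2$, possibly void blocks and $\|\widetilde S(1)\|<1$. The optimal errors of $S$ and $\widetilde S$ coincide.
\item[\rm(b)] Under Assumption~\ref{ass}, $v^HMv>0$ for every $v\neq0$ with $\|S_0v\|=\|v\|$.
\end{itemize}
\end{lemma}
\begin{proof}
See Section~\ref{app:static}.
\end{proof}

\subsection{The KYP pencil}
From now on, $(I,A,B,C,D)$ is a minimal realization of $S$. The \emph{Popov function} is $\Pi(\omega):=I-S(i\omega)^HS(i\omega)\geq0$, and the \emph{KYP pencil} is the even pencil
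\begin{equation}\label{pencil}
\Pc(s):=\begin{bmatrix}0&A-sI&B\\A^H+sI&-C^HC&-C^HD\\B^H&-D^HC&I-D^HD\end{bmatrix},
\end{equation}
cf.\ \cite{Rei11}. It is \emph{regular} if $\det\Pc\not\equiv0$ and \emph{singular} otherwise. The \emph{index} of a regular pencil is the nilpotency index in its Weierstra\ss\ form.

\begin{lemma}\label{lem:pencil}
Let Assumption~\ref{ass} hold. Then $\Pc$ is regular if and only if $\det\Pi\not\equiv0$. In this case its index is an odd number $\nu=2\kappa+1$, and
\[
Q:=\lim_{|\omega|\to\infty}\omega^{-2\kappa}\Pi(\omega)^{-1}
\]
exists and is positive semidefinite and nonzero. One has $\nu=1$ if and only if $\|S_0\|<1$. If $\nu\geq3$, then $S_0^HS_0Q=Q$ and
\begin{equation}\label{delta}
\delta:=1/\lambda_{\max}(Q^{1/2}MQ^{1/2})\in(0,\infty).
\end{equation}
\end{lemma}
\begin{proof}
See Section~\ref{app:pencil}.
\end{proof}

The next section expresses the optimal error in terms of $\nu$, $\delta$ and $d$.

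\section{Optimal accuracy on a frequency band}\label{sec:band}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and fix $\Omega>0$.
\begin{itemize}
\item[\rm(a)] If $\Pc$ is singular, then $ch^2\leq\err(h)\leq Ch^2$ for all small $h$.
\item[\rm(b)] If $\Pc$ is regular of index $\nu\geq3$, then
\[
\lim_{h\to0}h^{2/\nu}\log\frac1{\err(h)}=\frac\pi\Omega\big(6\,\delta\,\nu!!\,(\nu-2)!!\big)^{1/\nu}.
\]
\item[\rm(c)] If $\Pc$ is regular of index one, then
\[
\lim_{h\to0}\frac{h}{\log(1/h)}\log\frac1{\err(h)}=\frac{\pi d}\Omega.
\]
\end{itemize}
\end{theorem}

\begin{example}\label{ex:ph}
Consider the pH system $\dot x=(J-R)x+Bu$, $y=B^Hx$ with $J=-J^H$, $R\geq0$ and $B$ of full column rank. Let $Z$ be its transfer function and $S=(I-Z)(I+Z)^{-1}$. Then Assumption~\ref{ass} holds, $S_0=I$, $M=2B^HB$, and
\[
\Pi(\omega)=4Y^HY,\qquad Y=R^{1/2}(i\omega I-J+R)^{-1}B\,(I+Z(i\omega))^{-1}.
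\]
If $\rk R<m$, then case (a) applies, even if the system is asymptotically stable. If $B^HRB>0$, then $\nu=3$ and $\delta=2\min_{u\neq0}\|R^{1/2}Bu\|^2/\|Bu\|^2$. If $m=1$ and $\kappa\geq1$ is minimal with $RJ^{\kappa-1}B\neq0$, then $\nu=2\kappa+1$ and $\delta=2\|R^{1/2}J^{\kappa-1}B\|^2/\|B\|^2$. The rate therefore deteriorates as the damping moves away from the port.

For $\dot x=-\gamma x+u$, $y=x+\varepsilon u$ all three cases occur. The optimal error has order $h^2$ if $\gamma=\varepsilon=0$. It equals $\exp(-(\pi/\Omega+o(1))(36\gamma/h^2)^{1/3})$ if $\gamma>0=\varepsilon$, and $h^{(\pi+o(1))/(\Omega h)}$ if $\gamma\geq0$ and $\varepsilon>0$.
\end{example}

The proof rests on the following observation. As a function of $z$, the exact response $S(h^{-1}\log z)$ has a branch cut. This cut acts like a negative amount of dissipation, of size $h^2$, at very high frequency. A passive approximant has to compensate for it with dissipation that the system has outside the band, and the extent to which this is possible is described by an extremal problem for entire functions.

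\subsection{Internal Cayley transformation and two lemmas}
The variable $\zeta=\frac{ih}2\frac{z+1}{z-1}$ maps $\{|z|>1\}\cup\{\infty\}$ onto $\dH$. Thus the functions $\Tc(z)$ with (d-BR) correspond to the rational functions $f(\zeta)$ that are contractive on $\dH$. If $z=e^{sh}$ with $\re s>0$ and $|\im s|<\pi/h$, then $\zeta$ runs through $\dH\setminus(0,ih/2]$, and
\[
\frac is=\varphi_h(\zeta):=\frac{h}{2\arctan(h/(2\zeta))}=\zeta+\frac{h^2}{12\zeta}+O(\zeta^{-3}).
\]
The function $\varphi_h$ is analytic outside $[-ih/2,ih/2]$. For real $x\neq0$ it satisfies
\begin{equation}\label{phi}
|\varphi_h(x)|\geq|x|,\qquad|\varphi_h(x)-x|\leq C\min\{h,h^2/|x|\}.
\end{equation}
Put $F(p):=S(i/p)$ and $F_h:=F\circ\varphi_h$, and let $P(x):=I-F(x)^HF(x)=\Pi(1/x)$ for real $x$. Then
\[
\err(h)=\inf_f\sup_{x\in\Bc_h}\|f(x)-F_h(x)\|,\qquad\Bc_h:=\{x\in\dR:|x|\geq\tfrac h2\cot\tfrac{\Omega h}2\}\supseteq\{|x|\geq1/\Omega\}.
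\]
The choice $f=F$ is the Tustin rule. By \eqref{phi}, it gives the upper bound in Theorem~\ref{thm:main}(a).

The first lemma describes the contribution of the cut.

\begin{lemma}\label{lem:jump}
Let $L$ be a rational matrix function without poles in $\overline\dH\cup\{\infty\}$, with $L(p)-L(0)=O(p^d)$. For $y=\frac h2\tanh\frac\rho2$, $\rho>0$, put
\[
\Delta_L(y):=i\Big[L\Big(\frac{ih}{\rho+i\pi}\Big)-L\Big(\frac{ih}{\rho-i\pi}\Big)\Big].
\]
Then $\|\Delta_L(y)\|\leq Ch^d$ and $\int_0^{h/2}\Delta_L\,dy=\frac{\pi h^2}{12}\,iL'(0)+O(h^3)$. If $\Phi$ is analytic on $\dH$ and $(1+|\zeta|)^2\Phi(\zeta)$ is bounded, then
\begin{equation}\label{jump}
\int_\dR\Phi(x)L(\varphi_h(x))\,dx=\int_0^{h/2}\Phi(iy)\Delta_L(y)\,dy.
\end{equation}
\end{lemma}
\begin{proof}
See Section~\ref{app:jump}.
\end{proof}

The second lemma concerns the weight $t^{2\kappa}$. The function in (a) is the extremal function of a classical problem in the de Branges spaces of Bessel type, see \cite{HolV96}. Part (b) is a variant of the quadrature formulas with Bessel nodes in \cite{FraO93,GroR95,Oga05}.

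\begin{lemma}\label{lem:bessel}
Let $\nu=2\kappa+1$ and $\lambda_0:=\pi\,\nu!!\,(\nu-2)!!$, where $\kappa\geq0$ and $(-1)!!=1$. Fix $b>0$. In {\rm(b)} and {\rm(c)}, let $\sigma$ be large and let $\Phi$ be analytic on the strip $|\im t|\leq b$ with $|\Phi(t)|\leq e^{-|\re t|}$. The error terms are uniform in $\Phi$.
\begin{itemize}
\item[\rm(a)] There is a real entire function $g$ with $g(0)=1$, $|g(\xi)|\leq e^{|\im\xi|}$ and $\int_\dR g(\xi)^2\xi^{2\kappa}d\xi=\lambda_0$.
\item[\rm(b)] There are real nodes $\xi_j$ and weights $\lambda_j>0$, $j\neq0$, depending only on $\kappa$, such that
\[
\int_\dR\Phi(t)t^{2\kappa}dt=\sigma^{-\nu}\Big(\lambda_0\Phi(0)+\sum_{j\neq0}\lambda_j\Phi(\xi_j/\sigma)\Big)+O(e^{-2\sigma b}).
\]
\item[\rm(c)] There is an entire function $k(\xi,w)$, depending only on $\kappa$, such that
\[
\Phi(w)=\sigma\int_\dR\Phi(t)k(\sigma t,\sigma w)\,dt+O(e^{-2\sigma(b-|w|)}),\qquad|w|\leq b/2.
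\]
For real $\xi$ it satisfies $|k(\xi,w)|\leq Ce^{2|w|}$, and $|k(\xi,w)-k(\xi,0)|\leq C|w|\xi^{2\kappa}$ if $|w|\leq1$.
\end{itemize}
\end{lemma}
\begin{proof}
See Section~\ref{app:bessel}.
\end{proof}

For $a>0$ we use the conformal map $t(\zeta):=a\artanh(\zeta/a)$ from $\dC\setminus\{x\in\dR:|x|\geq a\}$ onto the strip $|\im t|<\pi a/2$, with inverse $\sx(t):=a\tanh(t/a)$. In the regular case we define $\sigma_h>0$ by
\begin{equation}\label{sigma}
\lambda_0\sigma_h^{-\nu}=\frac{\pi h^2}{6\delta}\quad(\nu\geq3),\qquad\sigma_h=\frac dh\log\frac1h\quad(\nu=1).
\end{equation}
Parts (b) and (c) of Theorem~\ref{thm:main} then both state that $\log(1/\err(h))\sim\pi\sigma_h/\Omega$. Note that $h\sigma_h\to0$ if $\nu\geq3$.

\subsection{Lower bounds via test functions}
Let $a=1/\Omega$. Let $f$ be rational and contractive on $\dH$, and put $\eta:=\sup_{\Bc_h}\|f-F_h\|$.

\begin{proof}[Proof of the lower bounds for $\err(h)$ in Theorem~\ref{thm:main}(a) and (b)]
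We first choose a polynomial vector $v$ such that $Fv$ is a polynomial too. In case (a) we take $Pv\equiv0$ and $v(0)\neq0$, which is possible because $F$ has no pole at $0$. Then $c_0:=v(0)^HMv(0)>0$ by Lemma~\ref{lem:static}(b). We put $g\equiv1$ and $\sigma=0$.

In case (b), choose $v_*$ such that $Q^{1/2}v_*$ is a unit eigenvector of $Q^{1/2}MQ^{1/2}$ for the eigenvalue $1/\delta$. Let $v(x)=q(x)x^{2\kappa}P(x)^{-1}v_*$, where the scalar polynomial $q$ with $q(0)=1$ clears the denominators of $v$ and $Fv$. Then
\[
v(0)=Qv_*,\qquad c_0:=v(0)^HMv(0)=1/\delta,\qquad v(x)^HP(x)v(x)=x^{2\kappa}(1+O(x)).
\]
We take $g$ from Lemma~\ref{lem:bessel}(a), and $\sigma=\theta\sigma_h$ with a fixed $\theta>1$.

In both cases, fix $N$ larger than the degrees of $v$ and $Fv$ and define
\[
\alpha(\zeta):=g(\sigma t(\zeta))\Big(\frac2{1+\sqrt{1-\zeta^2/a^2}}\Big)^Nv(\zeta),\qquad\beta:=F\alpha,\qquad\beta^\sharp(\zeta):=\beta(\bar\zeta)^H.
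\]
These functions are analytic on the domain of $t(\cdot)$ and bounded by $Ce^{\sigma|\im t(\zeta)|}/(1+|\zeta|)$. On $\dR$ we use their boundary values from $\dH$. Cauchy's theorem gives $\int_\dR\beta^\sharp f\alpha\,dx=0$. On $[-ih/2,ih/2]$ we have $\alpha=v(0)+o(1)$ and $\beta=S_0v(0)+o(1)$. Since $iF'(0)=S_1$, Lemma~\ref{lem:jump}, applied entrywise, yields
\begin{equation}\label{pair}
\re\int_\dR\beta^\sharp(f-F_h)\alpha\,dx=-\re\int_0^{h/2}\beta^\sharp(iy)\Delta_F(y)\alpha(iy)\,dy=\frac{\pi h^2}{12}c_0+o(h^2).
\end{equation}

The part $|x|\geq a$ of the left-hand side is at most $C\eta e^{\pi a\sigma}$. For $|x|<a$ we have $\beta^\sharp=\beta^H$, and $\|f\|\leq1$ implies
\[
2\re\beta^H(f-F_h)\alpha\leq\|\alpha\|^2+\|\beta\|^2-2\re\beta^HF_h\alpha=\alpha^HP(\varphi_h)\alpha+\|(F-F_h)\alpha\|^2.
\]
A nonnegative function $\psi$ on $\dR$ satisfies $(\psi')^2\leq2\psi\sup|\psi''|$. Hence $x\mapsto(w^HP(x)w)^{1/2}$ is Lipschitz on $\dR$, uniformly in unit vectors $w$. The function $F$ is Lipschitz as well, and $\int_\dR|\varphi_h(x)-x|^2dx\leq Ch^3$ by \eqref{phi}. With $I_\sigma:=\int_{-a}^a\alpha^HP\alpha\,dx$, we conclude from \eqref{pair} that
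\begin{equation}\label{lower}
\frac{\pi h^2}{12}c_0\leq\frac12\big(I_\sigma^{1/2}+Ch^{3/2}\big)^2+C\eta e^{\pi a\sigma}+o(h^2).
\end{equation}

In case (a), $I_\sigma=0$, and so $\eta\geq ch^2$. In case (b) we substitute $\xi=\sigma t(x)$. Since $v^HPv\leq Ct(x)^{2\kappa}$ on $(-a,a)$, dominated convergence gives $\sigma^\nu I_\sigma\to\lambda_0$. By \eqref{sigma}, this means $\frac12I_\sigma\sim\theta^{-\nu}\frac{\pi h^2}{12}c_0$. Thus \eqref{lower} implies $\eta\geq ch^2e^{-\pi\theta\sigma_h/\Omega}$. As $\theta>1$ was arbitrary, $\log(1/\err(h))\leq(1+o(1))\pi\sigma_h/\Omega$.
\end{proof}

\begin{proof}[Proof of the lower bound for $\err(h)$ in Theorem~\ref{thm:main}(c)]
Fix $1<\theta<1+1/d$, and put $\sigma=\theta\sigma_h$ and $\Phi(\zeta)=h(h-i\zeta)^{-2}e^{-2i\sigma t(\zeta)}$. Since $\int_\dR\Phi f\,dx=0$, formula \eqref{jump} gives
\begin{equation}\label{lower1}
\Big\|\int_0^{h/2}\Phi(iy)\Delta_F(y)\,dy\Big\|=\Big\|\int_\dR\Phi\,(F_h-f)\,dx\Big\|\leq2\pi+\pi\eta e^{\pi a\sigma}.
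\end{equation}
Write $\tau=2y/h=\tanh(\rho/2)$. The value $\Phi(iy)$ is positive and lies between constant multiples of $h^{-1-\theta d\tau}$. Moreover,
\[
\Delta_F(y)=h^dq_d(\rho)S_d+O(h^{d+1}),\qquad q_d(\rho)=2|\rho+i\pi|^{-d}\sin\big(d\arg(\rho+i\pi)\big).
\]
The remainder contributes $O(h^{d+1-\theta d})=o(1)$ to \eqref{lower1}. The function $q_d$ is bounded, and it is positive for $\tau>\tau_0$ with some $\tau_0\in(0,1)$. Choose $\max\{\tau_0,1/\theta\}<\tau_1<\tau_2<1$. The interval $[\tau_1,\tau_2]$ contributes at least $ch^{d(1-\theta\tau_1)}$ to $h^d\int\Phi q_d\,dy$, while all negative contributions together are $O(h^{d(1-\theta\tau_0)})$. So the left-hand side of \eqref{lower1} tends to infinity, and $\eta\geq e^{-\pi\theta\sigma_h/\Omega}$ for small $h$. Now let $\theta\to1$.
\end{proof}

\subsection{Upper bounds via the external Cayley transformation}
In impedance form, passivity means that a certain matrix measure is positive semidefinite. We modify this measure outside the band, by means of the quadrature formula, so that the cut is removed.

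\begin{proof}[Proof of the upper bounds for $\err(h)$ in Theorem~\ref{thm:main}(b) and (c)]
Fix $0<a<1/\Omega$, $0<b<\pi a/2$ and $0<\theta<1$, and let $\sigma=\theta\sigma_h$. It suffices to prove that
\begin{equation}\label{goal}
\err(h)\leq Ce^{-2\sigma(b-h/2)},
\end{equation}
because $2\theta b$ can be taken arbitrarily close to $\pi/\Omega$. The distance between $\Bc_h$ and $[-a,a]$ stays bounded away from zero.

\emph{Step 1: impedance form.}
By the maximum principle, $\|F\|<1$ on $\dH$. Since $\det\Pi\not\equiv0$, the same holds at all but finitely many points of $\dR\cup\{\infty\}$. Multiplication of $S$ by a unimodular number changes none of $\err,\Pi,M,d$. We may therefore assume that $I+F$ is invertible on $\overline\dH\cup\{\infty\}$. Put
\[
G:=(I-F)(I+F)^{-1},\qquad W:=\re G=(I+F)^{-H}P(I+F)^{-1}\geq0\quad\text{on }\dR,
\]
as well as $G_h:=G\circ\varphi_h$ and $W_h:=W\circ\varphi_h$. Then $G(p)-G(0)=O(p^d)$, and
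\begin{align*}
\widehat Q&:=\lim_{p\to0}p^{2\kappa}W(p)^{-1}=YY^H,\qquad Y:=(I+S_0)Q^{1/2},\\
\widehat M&:=\re(iG'(0))=-2\re\big((I+S_0)^{-1}S_1(I+S_0)^{-1}\big).
\end{align*}
If $\nu\geq3$, then $S_0^HS_0Q=Q$ gives $Y^H=Q^{1/2}S_0^H(I+S_0)$. Hence $Y^H\widehat MY=2Q^{1/2}MQ^{1/2}$, and $\lambda_{\max}(\widehat Q^{1/2}\widehat M\widehat Q^{1/2})=2/\delta$. We fix $\Theta:=(\widehat Q+\varepsilon I)^{-1}$ and $\Theta':=(1-\varepsilon)\Theta$ with $0<\varepsilon<1$. For $\nu\geq3$ we take $\varepsilon$ so small that
\begin{equation}\label{Theta}
\tfrac12\delta\theta^\nu\widehat M<\Theta',
\end{equation}
which is possible by continuity of $\lambda_{\max}(\Theta^{-1/2}\widehat M\Theta^{-1/2})$ at $\varepsilon=0$.

\emph{Step 2: reduction to a measure.}
Let $K_\zeta(x):=1/(x-\zeta)$ and
\[
\Nc(\zeta):=\frac12\int_0^{h/2}\big(K_\zeta(iy)\Delta_G(y)+K_\zeta(-iy)\Delta_G(y)^H\big)\,dy.
\]
For $\zeta\in\dH$ outside the cut, apply the contour deformation behind \eqref{jump} to $K_\zeta(G_h-G(\infty))$ and to $K_{\bar\zeta}(G_h-G(\infty))$. Both decay quadratically, and the first has a pole at $\zeta$. Adding the first identity to the adjoint of the second gives
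\begin{equation}\label{herglotz}
G_h(\zeta)+\frac{\Nc(\zeta)}{\pi i}=G(\infty)+\frac1{\pi i}\int_\dR K_\zeta(x)\big(W_h(x)-W(\infty)\big)\,dx.
\end{equation}
Suppose that $\mu$ is a finite Hermitian matrix measure on $(-a,a)$ with $\mu\leq W_h\,dx$, and put
\[
Z(\zeta):=G_h(\zeta)+\frac1{\pi i}\Big(\Nc(\zeta)-\int K_\zeta\,d\mu\Big).
\]
By \eqref{herglotz}, $Z$ extends analytically to $\dH$, and $\re Z$ is the Poisson integral of $W_h\,dx-\mu\geq0$. Hence $f=(I-Z)(I+Z)^{-1}$ is contractive on $\dH$. It is continuous up to a real neighborhood of $\Bc_h\cup\{\infty\}$, and $\|f-F_h\|\leq2\|Z-G_h\|$ there. The Fej\'er means of its Taylor series in $1/z$ are polynomials that satisfy (d-BR) and converge to $f$ uniformly on the band. Therefore
\begin{equation}\label{reduce}
\err(h)\leq\frac2\pi\sup_{\zeta\in\Bc_h}\Big\|\Nc(\zeta)-\int K_\zeta\,d\mu\Big\|.
\end{equation}

\emph{Step 3: a minorant of $W_h$.}
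Let $p_1,\dots,p_l$ be the nonzero real zeros of $\det W$, and define $x_j$ by $\varphi_h(x_j)=p_j$, so that $x_j\to p_j$. Put
\[
\chi(t):=e^{-\gamma t^2}\prod_{j=1}^l\big(1-\sx(t)/x_j\big)^{2N}.
\]
We claim that for suitable $N$ and $\gamma>0$, independent of $h$,
\begin{equation}\label{minorant}
\chi(t)\,t^{2\kappa}\,\Theta\leq W_h(\sx(t))\,\sx'(t),\qquad t\in\dR\setminus\{0\}.
\end{equation}
Choose $N$ such that $2N$ is at least the order of each pole $p_j$ of $W^{-1}$. Since $\widehat Q<\Theta^{-1}$, we have $W(p)\geq(1+c)p^{2\kappa}\Theta$ for small real $p$. Together with \eqref{phi}, this gives \eqref{minorant} for $|t|\leq t_0$, with $t_0>0$ independent of $\gamma$ and $h$. Away from zero, $\varphi_h$ tends to the identity in $C^1$. So for $|t|\geq t_0$ we have $W_h(\sx(t))\geq c\prod_j(\sx(t)-x_j)^{2N}I$. As $\sx'(t)\geq e^{-2|t|/a}$, a large $\gamma$ gives \eqref{minorant} there as well.

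\emph{Step 4: construction of the measure.}
For $\zeta\in\Bc_h$ let $\Phi_\zeta(t):=\chi(t)K_\zeta(\sx(t))$. The closure of the image of the strip $|\im t|\leq b$ under $\sx$ is compact and meets $\dR$ only in $[-a,a]$. Hence $|\Phi_\zeta(t)|\leq Ce^{-|\re t|}$ on this strip, uniformly in $\zeta$ and $h$. Substituting $w=t(\pm iy)$ in the definition of $\Nc$ and dividing the density by $\chi(w)=1+O(h)$, we obtain
\[
\Nc(\zeta)=\int\Phi_\zeta(w)\,d\fn(w).
\]
Here $\fn$ is a matrix measure on $[-ih/2,ih/2]$ that does not depend on $\zeta$. By Lemma~\ref{lem:jump}, it has total variation $O(h^{d+1})$ and total mass $\fn_0=\frac{\pi h^2}{12}\widehat M+O(h^3)$. The matrix $\fn_0$ is Hermitian because $\chi(\bar w)=\overline{\chi(w)}$.

We now find a Hermitian matrix measure $\mu_0\leq t^{2\kappa}\Theta\,dt$ on $\dR$ such that
\begin{equation}\label{mu0}
\Nc(\zeta)=\int_\dR\Phi_\zeta\,d\mu_0+O(e^{-2\sigma(b-h/2)}),\qquad\zeta\in\Bc_h.
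\end{equation}
For these $\zeta$, the matrix $\Nc(\zeta)$ is Hermitian and $\Phi_\zeta$ is real on $\dR$. So any measure that satisfies \eqref{mu0} may be replaced by its Hermitian part.

If $\nu=1$, put $\Gamma(t):=\sigma\int k(\sigma t,\sigma w)\,d\fn(w)$. By Lemma~\ref{lem:bessel}(c) and \eqref{sigma},
\[
\|\Gamma(t)\|\leq C\sigma h^{d+1}e^{\sigma h}\leq Ch^{d(1-\theta)}\log(1/h)\to0,
\]
and $\mu_0=\re\Gamma\,dt$ has the required properties.

If $\nu\geq3$, put $\Gamma(t):=\sigma\int\big(k(\sigma t,\sigma w)-k(\sigma t,0)\big)\,d\fn(w)$. Lemma~\ref{lem:bessel}(c) gives
\[
\Nc(\zeta)=\Phi_\zeta(0)\fn_0+\int_\dR\Phi_\zeta\Gamma\,dt+O(e^{-2\sigma(b-h/2)}),\qquad
\|\Gamma(t)\|\leq C(h^2\sigma^\nu)(h\sigma)\,t^{2\kappa}=o(1)\,t^{2\kappa}.
\]
By Lemma~\ref{lem:bessel}(b), the term $\Phi_\zeta(0)\fn_0$ equals, up to $O(e^{-2\sigma b})$,
\begin{equation}\label{atoms}
\int_\dR\Phi_\zeta(t)t^{2\kappa}\Theta'\,dt-\sigma^{-\nu}\sum_{j\neq0}\lambda_j\Phi_\zeta(\xi_j/\sigma)\Theta'-\Phi_\zeta(0)\big(\lambda_0\sigma^{-\nu}\Theta'-\fn_0\big).
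\end{equation}
By \eqref{sigma}, $\sigma^\nu\fn_0/\lambda_0\to\frac12\delta\theta^\nu\widehat M$. So the last bracket is positive definite by \eqref{Theta}, and all point masses in \eqref{atoms} are negative definite. Let $\mu_0$ be the sum of these point masses and $(t^{2\kappa}\Theta'+\re\Gamma)\,dt$. Then $\mu_0\leq t^{2\kappa}\Theta\,dt$ for small $h$, and \eqref{mu0} holds.

In both cases, let $\mu$ be the image of $\chi\mu_0$ under $\sx$. It is finite, by Lemma~\ref{lem:bessel}(b) applied to $\chi$. It satisfies $\mu\leq W_h\,dx$ by \eqref{minorant}, and $\int K_\zeta\,d\mu=\int\Phi_\zeta\,d\mu_0$. Now \eqref{goal} follows from \eqref{reduce} and \eqref{mu0}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We next show that the KYP pencil also decides which convergence orders are possible in the time domain.

\section{The order of passive discretizations}\label{sec:time}
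In this section we allow several samples per step, as in collocation methods, and the discrete-time system need not be linear.

\begin{definition}\label{def:scheme}
A \emph{sampling rule with $r$ values per step} consists of finite real Borel measures $\mu_1,\dots,\mu_r$ on $\dR$ that have compact support, do not depend on $h$, and do not all have total mass zero. It maps a signal $u$ to the sequence
\[
(\Lambda_hu)_k:=\Big(\int u((k+\tau)h)\,d\mu_j(\tau)\Big)_{j=1}^r\in\K^{rm},\qquad k\in\mathbb Z.
\]
A \emph{passive scheme} is a family of maps $\Sigma_h:(u_k)\mapsto(y_k)$, defined on the sequences in $\K^{rm}$ that vanish for large negative $k$, such that
\begin{equation}\label{passive}
\sum_{k\leq N}\|y_k\|^2\leq\sum_{k\leq N}\|u_k\|^2\quad\text{for all }N.
\end{equation}
A \emph{test set} $\Uc$ is a bounded subset of a finite-dimensional subspace of $C_c^\infty(\dR,\K^m)$. The \emph{error} of the scheme on $\Uc$ is $\sup_{u\in\Uc}\sup_k\|(\Sigma_h\Lambda_hu-\Lambda_hy)_k\|$, where $y$ is the response of the continuous-time system to $u$ from rest. The scheme has \emph{order} $p$ if its error is $O(h^p)$ on every test set.
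\end{definition}

Every scattering passive system that starts with zero stored energy satisfies \eqref{passive}. It may be nonlinear, time-varying or infinite-dimensional.

\begin{theorem}\label{thm:time}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[\rm(a)] Let $\Pc$ be singular. For every sampling rule with $r$ values per step there is a test set on which every passive scheme has error at least $ch^{2r}$ for all small $h$.
\item[\rm(b)] For every $r$ there are a sampling rule with $r$ values per step and a scheme of order $2r$ that consists of (d-spH) systems.
\item[\rm(c)] Let $\Pc$ be regular and $(\Lambda_hu)_k=u(kh)$. For every $p\in\mathbb N$ there is a scheme of order $p$ that consists of (d-spH) systems whose state dimension is bounded independently of $h$.
\end{itemize}
\end{theorem}

\subsection{The order barrier}
We show that some exact trajectories violate \eqref{passive} after sampling. Let
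\[
\Td(\partial):=\frac{\partial}{1-e^{-\partial}}=\sum_{i\geq0}\beta_i\partial^i=1+\tfrac12\partial+\tfrac1{12}\partial^2+\cdots,
\]
where $\partial$ denotes differentiation. If $H$ is smooth and vanishes for large negative $t$, then the Euler--Maclaurin formula reads
\begin{equation}\label{EM}
h\sum_{k\leq0}H'(kh)=\sum_{i=0}^{2r}\beta_ih^iH^{(i)}(0)+O(h^{2r+1}).
\end{equation}
The remainder is uniform if the supports and derivatives on $(-\infty,0]$ are uniformly bounded. For a real polynomial $\xi$ put
\[
\xi_j(\tau):=\int\xi(\tau+\tau')\,d\mu_j(\tau'),\qquad\Qc(\xi):=\Big[\Td(\partial)\sum_{j=1}^r\xi_j^2\Big](0).
\]

\begin{lemma}\label{lem:neg}
There is a real polynomial $\xi$ of degree at most $r$ with $\Qc(\xi)<0$.
\end{lemma}
\begin{proof}
These polynomials form a space of dimension $r+1$, so one of them, $\xi\neq0$, satisfies $\xi_j(0)=0$ for all $j$. Averaging over shifts in $[-1,0]$ is the operator $(1-e^{-\partial})/\partial$. Hence
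\[
\int_{-1}^0\Qc(\xi(\cdot+\tau))\,d\tau=\sum_j\xi_j(0)^2=0.
\]
Suppose that the quadratic form $\Qc$ is positive semidefinite on this space. Then its zeros form a subspace that contains $\xi(\cdot+\tau)$ for $-1\leq\tau\leq0$. This subspace contains all derivatives of $\xi$, and thus the constants. But $\Qc(1)=\sum_j\mu_j(\dR)^2>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(a)]
Since $\det\Pi\equiv0$, there is a polynomial vector $U\neq0$ over $\K$ such that $Y:=SU$ is a polynomial and $\|U(i\omega)\|=\|Y(i\omega)\|$ for real $\omega$. Let $l$ be the degree of $U$ and $v$ its leading coefficient. Then $\deg Y\leq l$ and $\|S_0v\|=\|v\|$, so $c_0:=v^HMv>0$. As in the calculus of quadratic differential forms \cite{WilT98}, we can divide by $\bar s'+s$ and write
\begin{equation}\label{qdf}
U(s')^HU(s)-Y(s')^HY(s)=(\bar s'+s)\sum_{0\leq i,i'<l}\Psi_{ii'}(\bar s')^is^{i'}.
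\end{equation}
For real $s=s'\to\infty$, the left-hand side is $2c_0s^{2l-1}+O(s^{2l-2})$. Hence $l\geq1$ and $\Psi_{l-1,l-1}=c_0$.

Take $\xi$ from Lemma~\ref{lem:neg}, a real polynomial $\Xi$ with $\Xi^{(l-1)}=\xi$, and a real $\vartheta\in C_c^\infty$ that equals one near $0$. Put
\[
w(t):=\vartheta(t)h^{r+l-1}\Xi(t/h),\qquad u:=U(\partial)w,\qquad y:=Y(\partial)w.
\]
Then $y$ is the response to $u$. Since $\deg\Xi\leq r+l-1$, these inputs form a test set as $h$ runs through $(0,1]$. Let $w_j(t):=\int w(t+h\tau)\,d\mu_j(\tau)$ and $H:=\sum_j\sum_{i,i'}\Psi_{ii'}w_j^{(i)}w_j^{(i')}$. By \eqref{qdf},
\[
\|(\Lambda_hu)_k\|^2-\|(\Lambda_hy)_k\|^2=H'(kh).
\]
Near $\tau=0$, the function $h^{-2r}H(h\tau)$ is a polynomial whose coefficients differ by $O(h)$ from those of $c_0\sum_j\xi_j(\tau)^2$. With the notation $\|(u_k)\|_h^2:=h\sum_{k\leq0}\|u_k\|^2$, formula \eqref{EM} gives
\[
\|\Lambda_hu\|_h^2-\|\Lambda_hy\|_h^2=c_0\Qc(\xi)h^{2r}+O(h^{2r+1})\leq-ch^{2r}.
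\]
Both norms are bounded, and $\|\Sigma_h\Lambda_hu\|_h\leq\|\Lambda_hu\|_h$ by \eqref{passive}. Hence $\|\Sigma_h\Lambda_hu-\Lambda_hy\|_h\geq ch^{2r}$. By \eqref{passive}, the discrete output vanishes before the input starts. So only $O(1/h)$ terms in this norm are nonzero, and one of them has size at least $ch^{2r}$.
\end{proof}

For point evaluations, the same obstruction occurs in nonlinear lossless systems.

\begin{proposition}\label{prop:nonlin}
Consider a smooth real system $\dot x=J(x)\nabla\Hc(x)+B(x)u$, $y=B(x)^\top\nabla\Hc(x)$ on $\dR^n$, $n\geq1$, with $J=-J^\top$, $\Hc(0)=0$, $\nabla\Hc(0)=0$ and $\nabla^2\Hc(0)>0$. Assume that its linearization at $0$ is controllable. Let each $\mu_j$ in the sampling rule be a point mass, of size $c_j$ at $\tau_j$. Then there is a test set on which every scheme with $\sum_{k\leq0}u_k^\top y_k\geq0$ has error at least $ch^{2r}$ for small $h$, already at the steps $k\leq0$.
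\end{proposition}
\begin{proof}
Choose $v$ with $x_*:=B(0)v\neq0$, and inputs $u^1,\dots,u^n\in C_c^\infty((-2,-1))$ that steer the linearization from rest to a basis of $\dR^n$ at time $0$. Replace $\xi$ from Lemma~\ref{lem:neg} by a small multiple. By the implicit function theorem, there are small coefficients $a_i(h)$ such that
\[
u(t)=\vartheta(t)h^{r-1}\xi'(t/h)v+\sum_ia_i(h)u^i(t)
\]
steers the system from rest to $x(0)=h^r\xi(0)x_*$. The differential equation shows that $h^{-r}x(h\tau)=\xi(\tau)x_*+O(h)$ on bounded intervals, with all derivatives. Put $H(t):=\sum_jc_j^2\Hc(x(t+h\tau_j))$. The power balance and \eqref{EM} give
\[
h\sum_{k\leq0}(\Lambda_hu)_k^\top(\Lambda_hy)_k=\tfrac12x_*^\top\nabla^2\Hc(0)x_*\,\Qc(\xi)h^{2r}+O(h^{2r+1})\leq-ch^{2r}.
\]
With the output of the scheme in place of $\Lambda_hy$, the sum is nonnegative. Since $h\sum_k\|(\Lambda_hu)_k\|$ is bounded, the claim follows.
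\end{proof}

\subsection{Schemes of high order}
Let $\widehat\mu(s):=(\int e^{s\tau}d\mu_j(\tau))_{j=1}^r$. A rational function $\Tc_h$ with (d-BR) has a summable impulse response. By Fourier inversion, the associated scheme has order $p$ if, for some $N$,
\begin{equation}\label{symbol}
\big\|\Tc_h(e^{i\omega h})(\widehat\mu(i\omega h)\otimes I)-\widehat\mu(i\omega h)\otimes S(i\omega)\big\|\leq Ch^p(1+|\omega|)^N,\qquad\omega\in\dR.
\end{equation}
For real $S$, the symmetrization after Definition~\ref{def:err} preserves this estimate.

\begin{proof}[Proof of Theorem~\ref{thm:time}(b)]
We use Gauss collocation, as in \cite{KotL19,MehM19}, with an adapted sampling rule. Let $\mathfrak A$ and $\mathfrak b_j>0$ be the Butcher coefficients of the $r$-stage method. Its stability function $\mathfrak r$ is unimodular on $i\dR$, has modulus less than one for $\re s<0$, and satisfies $\mathfrak r(s)=e^s+O(s^{2r+1})$. Moreover, $\mathfrak b_i\mathfrak A_{ij}+\mathfrak b_j\mathfrak A_{ji}=\mathfrak b_i\mathfrak b_j$, see \cite[Chapter IV]{HaiW96}.

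Apply the method to the minimal realization of $S$, and use the stage inputs and outputs, multiplied by $\sqrt{\mathfrak b_j}$, as ports. By the bounded real lemma, the realization has a storage function $x^HXx$ with $X>0$. The last identity shows that $x^HXx/h$ is a storage function of the discrete system, which is therefore (d-spH).

Put $V(s):=\diag(\sqrt{\mathfrak b_j})(I-s\mathfrak A)^{-1}(1,\dots,1)^\top$. Inserting exponential solutions into the stage equations gives
\[
\Tc_h(\mathfrak r(i\omega'h))(V(i\omega'h)\otimes I)=V(i\omega'h)\otimes S(i\omega'),\qquad\omega'\in\dR.
\]
By matching $2r$ moments, we choose finitely supported $\mu_j$ with $\widehat\mu(s)=V(s)+O(s^{2r})$. For $|\omega h|\leq c$ there is a real $\omega'=\omega+O(h^{2r}|\omega|^{2r+1})$ with $\mathfrak r(i\omega'h)=e^{i\omega h}$. Since $\|\Tc_h\|\leq1$ and $S$ is Lipschitz on $i\dR$, we obtain \eqref{symbol} with $p=2r$ and $N=2r+1$. For $|\omega h|>c$ the estimate holds because its left-hand side is bounded.
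\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(c)]
The quotient $\varphi_h(\zeta)/\zeta$ is an even analytic function of $h/\zeta$ near zero. Taylor's formula gives, uniformly for real $x$ with $h/|x|$ small,
\[
F_h(x)=F(x)+\sum_{j=1}^p(h/x)^{2j}L_j(x)+O\big((h/x)^{2p+2}\big).
\]
Here each $L_j$ is a linear combination of the functions $\zeta^iF^{(i)}(\zeta)$, so it is rational and bounded on $\overline\dH$. Let $\rho:=h^{1/(\nu+1)}$ and $N:=(\nu+1)p+2\kappa$, and define
\[
f(\zeta):=F(\zeta)+\Big(1-\Big(\frac{i\rho}{\zeta+i\rho}\Big)^N\Big)^N\sum_{j=1}^p(h/\zeta)^{2j}L_j(\zeta).
\]
This function is rational of bounded degree and has no poles in $\overline\dH\cup\{\infty\}$. On $\dR$, the factor in front of the sum is $O(\min\{1,|x|/\rho\}^N)$. Since $N\geq2p+2\kappa$, it follows that
\[
\|f(x)-F(x)\|\leq C(h/\rho)^2(x/\rho)^{2\kappa}=Chx^{2\kappa}.
\]
By Lemma~\ref{lem:pencil}, $1-\|F(x)\|\geq cx^{2\kappa}$ on a fixed interval $|x|\leq x_0$. Hence $\|f\|\leq1$ there. For $|x|\geq\rho$ we have
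\begin{equation}\label{far}
\|f(x)-F_h(x)\|\leq C(\rho/|x|)^N+C(h/x)^{2p+2}\leq Ch^p(1+1/|x|)^{N+2}.
\end{equation}
In particular, $\|f\|\leq1+C_1h^p$ on all of $\dR$ for some $C_1$. Thus $\Tc_h(z):=f(\zeta)/(1+C_1h^p)$ satisfies (d-BR).

If $|\omega|\leq1/(2\rho)$, then $x=\frac h2\cot\frac{\omega h}2$ satisfies $|x|\geq1/(2|\omega|)\geq\rho$, and \eqref{far} gives \eqref{symbol} with exponent $N+2$. For all other $\omega$, the left-hand side of \eqref{symbol} is at most $2\leq2(2\rho|\omega|)^N$, and $\rho^N\leq h^p$.
\end{proof}

\begin{remark}
The barrier assumes that inputs and outputs are sampled by the same rule, which is what allows the output of one model to serve as the input of another. It does not apply to models that are exact only for piecewise constant inputs. The schemes in part (c) depend on $S$ and are constructed for small $h$, so they do not contradict Dahlquist's theorem. They approximate the behavior at the ports, and their states and Hamiltonians need not be those of \eqref{cont}.
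\end{remark}

Table~\ref{tab} collects the results for linear systems.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
KYP pencil&optimal error $\err(h)$&best order with $r$ values per step\\
\hline
singular&between $ch^2$ and $Ch^2$&$2r$\\
regular, $\nu\geq3$&$\exp(-(c+o(1))h^{-2/\nu})$&arbitrary, already for $r=1$\\
regular, $\nu=1$&$\exp(-(c+o(1))h^{-1}\log(1/h))$&arbitrary, already for $r=1$\\
\hline
\end{tabular}
\caption{Accuracy of passive discretizations under Assumption~\ref{ass}. The constants in the exponents are given in Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

\section{Conclusion}
We have determined how accurately a rational bounded real system can be approximated on a frequency band by discrete-time pH systems with the same ports. If the KYP pencil is singular, the Tustin rule has the optimal order, and a higher order requires more samples per step. If it is regular, the optimal error decays faster than every power of $h$, at a rate given by the index and with an explicit constant in the exponent. We have not determined the best constant in Theorem~\ref{thm:main}(a), nor the smallest number of states needed for the rates in parts (b) and (c).

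\section*{Glossary}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Symbol&Meaning&Reference\\
\hline
d-BR, d-spH&discrete-time bounded real, scattering pH&Section~\ref{sec:prelim}\\
$\err(h)$&optimal error on the band $|\omega|\leq\Omega$&Definition~\ref{def:err}\\
$\Pc$, $\nu=2\kappa+1$&KYP pencil and its index&eq.~\eqref{pencil}, Lemma~\ref{lem:pencil}\\
$\delta$&high-frequency damping constant&eq.~\eqref{delta}\\
$\Lambda_h$, $\Sigma_h$&sampling operator, passive scheme&Definition~\ref{def:scheme}\\
\hline
\end{tabular}
\end{center}

\appendix
\section{Proofs from Section~\ref{sec:prelim}}
\subsection{Proof of Lemma~\ref{lem:static}}\label{app:static}
(a) Take a singular value decomposition $S(1)=U_1\diag(I,\Sigma)U_2$ with $\|\Sigma\|<1$. By the maximum principle, the diagonal entries in the first block of $U_1^HSU_2^H$ are identically one. Contractivity forces the other entries in their rows and columns to vanish. An approximant $\Tc$ of $S$ yields one of $\widetilde S$ by taking the second diagonal block of $U_1^H\Tc U_2^H$. Conversely, an approximant of $\widetilde S$ can be extended by $I$. Neither operation increases the error.

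(b) Let $\|v\|=1$. The function $1-\re(v^HS_0^HS(s)v)$ is harmonic and nonnegative for $\re s>0$, and it is positive at $s=1$. By Harnack's inequality it is at least $c/s$ for real $s\geq1$. Its expansion at infinity is $v^HMv/s+O(s^{-2})$, so $v^HMv>0$.\qed

\subsection{Proof of Lemma~\ref{lem:pencil}}\label{app:pencil}
The leading $2\times2$ block of $\Pc(i\omega)$ has an inverse of size $O(1/|\omega|)$, and its Schur complement is $\Pi(\omega)$. This proves the criterion for regularity. In the regular case, $\Pi^{-1}$ is rational and $\Pi(\omega)^{-1}\geq I$ for large $\omega$ of either sign. Its leading term at infinity is therefore $\omega^{2\kappa}Q$ with $\kappa\geq0$ and $0\neq Q\geq0$. By block inversion, $\|\Pc(i\omega)^{-1}\|$ has exact order $\omega^{2\kappa}$. By the Weierstra\ss\ form, it has exact order $|\omega|^{\nu-1}$. Hence $\nu=2\kappa+1$.

We have $\kappa=0$ exactly when $\Pi(\infty)=I-S_0^HS_0$ is invertible. If $\kappa\geq1$, then $\Pi(\infty)Q=\lim\omega^{-2\kappa}I=0$. By Lemma~\ref{lem:static}(b), $M$ is then positive definite on the range of $Q$, which gives \eqref{delta}.\qed

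\section{Proofs from Section~\ref{sec:band}}
\subsection{Proof of Lemma~\ref{lem:jump}}\label{app:jump}
The right and left sides of the cut at $iy$ correspond to $s=(\rho\pm i\pi)/h$, so $\varphi_h(iy\pm0)=ih/(\rho\pm i\pi)$. The function $L\circ\varphi_h$ is bounded and analytic in both open quadrants of $\dH$. Rotate the two real half-axes onto the imaginary axis. The contributions above $ih/2$ cancel, and what remains is \eqref{jump}.

The bound on $\Delta_L$ follows from $|\varphi_h(iy\pm0)|\leq h/\pi$. The jump of $\varphi_h$ across the cut is $2\pi h/(\rho^2+\pi^2)$, so
\[
\Delta_L(y)=\frac{2\pi h}{\rho^2+\pi^2}\,iL'(0)+O(h^2).
\]
The integral of $\varphi_h$ over a large circle equals $2\pi ih^2/12$. Contracting the circle to $[-ih/2,ih/2]$, where the jump is even in $y$, gives $\int_0^{h/2}2\pi h(\rho^2+\pi^2)^{-1}dy=\pi h^2/12$.\qed

\subsection{Proof of Lemma~\ref{lem:bessel}}\label{app:bessel}
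We use standard properties of the spherical Bessel functions $j_\kappa$ and $y_\kappa$, see \cite[Chapter 10]{NIST}.

(a) Put $g(\xi):=\nu!!\,\xi^{-\kappa}j_\kappa(\xi)$. By Poisson's integral, $g$ is the Fourier transform of the probability density on $[-1,1]$ proportional to $(1-\tau^2)^\kappa$. This gives $g(0)=1$ and the growth bound. The integral follows from $\int_\dR j_\kappa^2\,d\xi=\pi/\nu$.

(b) Let $\psi:=\xi j_\kappa$ and $\widetilde\psi:=\xi y_\kappa$. All zeros of $\psi$ are real, and
\[
\psi\widetilde\psi'-\psi'\widetilde\psi=1,\qquad\psi\pm i\widetilde\psi=(\mp i)^{\kappa+1}e^{\pm i\xi}(1+O(1/\xi))\quad\text{as }|\xi|\to\infty.
\]
At zero, $\psi\sim\xi^{\kappa+1}/\nu!!$ and $\widetilde\psi\sim-(\nu-2)!!\,\xi^{-\kappa}$. Put $q_\pm:=(\psi\pm i\widetilde\psi)/(2\psi)$. Then $q_++q_-=1$, and $|q_\pm(\xi)|\leq Ce^{-2|\im\xi|}$ when $\pm\im\xi$ is large.

The function $2\pi i\,\xi^{2\kappa}q_+(\xi)$ has only simple poles. Its residue at $0$ is $\lambda_0$. Its residues at the nonzero zeros $\xi_j$ of $\psi$ are $\lambda_j:=\pi\xi_j^{2\kappa}/\psi'(\xi_j)^2>0$. Apply the residue theorem on rectangles whose vertical sides lie midway between consecutive poles, where $q_+$ is bounded. With $\xi_0:=0$, this gives
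\[
\sigma^{-\nu}\sum_j\lambda_j\Phi(\xi_j/\sigma)=\Big(\int_{\dR-ib}-\int_{\dR+ib}\Big)\Phi(t)t^{2\kappa}q_+(\sigma t)\,dt.
\]
On the upper line, $q_+(\sigma t)=O(e^{-2\sigma b})$. On the lower line, $q_+(\sigma t)=1+O(e^{-2\sigma b})$. Moving the remaining integral back to $\dR$ proves the formula.

(c) Put
\[
\phi_\pm(\xi,w):=\big(1-e^{\pm2i(\xi-w)}\big)\big(1-e^{\pm2i\xi}\big)^{2\kappa},\qquad k(\xi,w):=\frac{\phi_-(\xi,w)-\phi_+(\xi,w)}{2\pi i(\xi-w)}.
\]
Each quotient $\phi_\pm/(\xi-w)$ is entire. In $\sigma\int_\dR\Phi(t)k(\sigma t,\sigma w)\,dt$ we may therefore move the term with $\phi_\pm$ to the line $\dR\pm ib$. There $\phi_\pm(\sigma t,\sigma w)=1+O(e^{-2\sigma(b-|w|)})$, and Cauchy's formula gives the representation of $\Phi(w)$. The function $(1-e^{\pm2iu})/u$ and its derivative are bounded by $Ce^{2|\im u|}$, and $|1-e^{\pm2i\xi}|\leq2\min\{1,|\xi|\}$ for real $\xi$. This proves both bounds on $k$.\qed

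\end{document}
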